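# Incomplete Annealing, Surface Tension, and the Restoration of Smooth Edges in Binary Images

Claude

*Autonomous unpublished manuscript*

**Abstract**—The restoration algorithm of Geman and Geman cools the posterior distribution to zero temperature. We ask what the last stage of cooling does to the accuracy of edges. We consider binary $m\times m$ images whose edges have radius of curvature and separation at least a fixed fraction of $m$. They are observed in white Gaussian noise of standard deviation $\sigma$, and errors are counted in the inscribed disc.

With the nearest-neighbor Ising prior, at any fixed positive temperature below the critical one, the sign of the posterior mean makes $O(m(\sigma\log m)^{2/3})$ expected errors for $m^{2/5}\le\sigma\le c\sqrt m$. At the top of this range that is the minimax order up to a logarithmic factor. After a change of mesh, the same near-optimality holds for $m^{1/4}\le\sigma\le cm$.

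At zero temperature, for $(\log m)^2\le\sigma\le m/(\log m)^2$, the worst-case error is at least of order $m\sigma/(\log m)^3$. This holds however the bond strength is tuned, and persists when any fixed finite-range ferromagnetic pair interaction is added to the nearest-neighbor one. Thus, when $\sigma$ is a small multiple of $\sqrt m$, completing the annealing raises the worst-case error from $m^{4/3}$ to at least $m^{3/2}$, up to logarithms.

**Index Terms**—Annealing, edge estimation, Gibbs distribution, Ising model, MAP estimate, minimax rate, prewetting, surface tension.

## I. Introduction

Geman and Geman [12] restore a degraded image by running the Gibbs Sampler on the posterior distribution while a temperature $T$ decreases to zero. Their annealing theorem identifies the limit as the maximum *a posteriori* (MAP) estimate. Their experiments, however, stop near $T=0.5$. They also state an ergodic theorem for computing means at a fixed temperature, but do not use it. It is natural to regard a restoration made at $T>0$ as an approximation to the one at $T=0$. We ask whether these two restorations even have the same *order* of accuracy on a scene with smooth edges.

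At low signal-to-noise ratios they do not, and positive temperature is better by a power of the image size. Indeed, on a suitable mesh the plain Ising prior, at any fixed temperature in its ordered phase, is within a logarithmic factor of the best of all estimates. Such accuracy is ordinarily obtained by building many edge orientations into the procedure. The Ising prior has two bond directions and no line process.

The mechanism can be described heuristically.

1) Suppose an edge is displaced by $w$ pixels over a length $\ell$. The data cannot detect this unless $w\ell$ exceeds about $\sigma^2$. Smaller displacements must be suppressed by the prior.

2) At $T=0$ only energy matters, and all monotone staircases between two points have equal energy. Nothing opposes displacements of an oblique edge with $w\approx\ell\approx\sigma$.

3) At $T>0$ the *number* of staircases matters as well. The free energy of an edge is a smooth, strictly convex function of its slope, and the displacement costs about $w^2/\ell$. Together with $w\ell\approx\sigma^2$, this gives $w\approx\sigma^{2/3}$.

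Theorems A and B make this precise, in stated ranges of $\sigma$, for binary images with additive Gaussian noise and no blur. Theorem C compares the result with the minimax error. All three concern exact posterior quantities. We do not bound the number of sweeps needed to compute them.

The main difficulty is that the prior is badly wrong about the scene. Its samples contain of order $m^2$ isolated flipped pixels, and it charges of order $m$ for the true edge. When $\sigma\approx\sqrt m$, both effects must be canceled in the free energy to a precision of about $m^{1/3}$, in a random field and along an arbitrary smooth curve.

Sections II and III describe the scenes and the estimates, and Section IV discusses earlier work. Section V collects what we need about surface tension. The theorems are stated in Section VI and proved in the Appendix.

## II. Degraded Image Model

Let $Z_m=\{1,\dots,m\}^2$. A bounded open set $D\subset\mathbb R^2$ is *$R$-regular* if each of its boundary points lies on the boundaries of two open discs of radius $R$, one inside $D$ and one outside. Then $\partial D$ consists of finitely many $C^{1,1}$ curves of curvature at most $1/R$. The gradient of the signed distance to $\partial D$ is $(C/R)$-Lipschitz within distance $R/2$ of $\partial D$.

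Fix $0<\rho\le1/100$. The *field of view* $O$ is the open disc inscribed in $[1,m]^2$. A *scene* is a $\rho m$-regular set $A\subset O$ at distance at least $2\rho m$ from $\partial O$. It need not be convex, connected, or simply connected. Notice that $O\setminus\bar A$ is also $\rho m$-regular.

The original image is $f_v=1$ for $v\in A$ and $f_v=-1$ otherwise. We observe
$$g_v=f_v+\sigma z_v,\qquad v\in Z_m,\tag{2.1}$$
where the $z_v$ are independent standard Gaussian variables and $\sigma$ is known. We write $\mathbb E$ and $\mathbb P$ for expectation and probability over the noise. The worst-case error of an estimate $\hat f$ is
$$\mathcal R(\hat f)=\sup_A\ \mathbb E\,\#\{v\in O\cap Z_m:\hat f_v\ne f_v\}.$$

## III. Posterior Distribution

Take the Ising prior on $\{-1,1\}^{Z_m}$ with bond strength $\beta$ and free boundary. The posterior energy and the distribution at temperature $T$ are
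$$U^P(x)=-\beta\sum_{\langle u,v\rangle}x_ux_v+\frac{\|g-x\|^2}{2\sigma^2},\qquad \pi_T(x)\propto e^{-U^P(x)/T},\tag{3.1}$$
where the sum is over nearest-neighbor pairs. Define
$$\hat f^{\,T}_v=\operatorname{sign}\sum_x x_v\,\pi_T(x).$$
By [12, Theorem C], this is the value that pixel $v$ takes most often in a long run of the Gibbs Sampler at temperature $T$. Almost surely $U^P$ has a unique minimizer, the MAP estimate $\hat f^{\,0}$, and $\hat f^{\,T}\to\hat f^{\,0}$ as $T\to0$.

For the MAP estimate we also allow larger neighborhoods. Let $\mathcal E$ be a finite set of nonzero lattice vectors that contains $(1,0)$ and $(0,1)$ and no opposite pair. Fix weights $q_e>0$, and replace the first term of (3.1) by
$$-\beta\sum_{e\in\mathcal E}q_e\sum_{v,\,v+e\in Z_m}x_vx_{v+e}.\tag{3.2}$$
This includes the eight-neighbor system used in [12].

## IV. Related Work

Reservations about the MAP estimate are old. Besag [3] warned against its dependence on large-scale properties of the prior. Marroquin, Mitter, and Poggio [22] advocated pixelwise posterior modes. Greig, Porteous, and Seheult [13] computed exact binary MAP estimates and observed oversmoothing. The directional artifacts of lattice perimeters are also well known [4]. When the image is itself drawn from the prior, $\hat f^{\,1}$ is the Bayes rule; Nishimori and Wong [23] study the role of temperature in that setting. These works do not give rates for a fixed smooth scene.

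The minimax theory of edges is due to Korostelev and Tsybakov [18]. Nearly optimal rates are attained by wedgelets [8] and by posterior distributions on explicitly parametrized boundary curves [21], [26]. For a nearest-neighbor penalty, namely total variation, Hütter and Rigollet [15] obtain the slower rate associated with Lipschitz boundaries, up to logarithms. We know of no earlier result showing that a pixel prior of fixed range attains the faster rate available for edges of bounded curvature.

Our proof reduces restoration to a problem of *prewetting*, in which a weak field favors one phase while the boundary favors the other. Schonmann and Shlosman [25] found the macroscopic picture in a square. Velenik [28] obtained the exponent $1/3$ for the thickness of the boundary layer, and sharp results followed in [11] and [16]. Those thickness estimates concern a constant field and a flat wall parallel to an axis. We need a curved wall and a random field whose standard deviation is much larger than its mean. Cube-root fluctuations of droplets were studied by Alexander [2].

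Skeletons and ensembles without large contours come from [7], [17], and [24]. The ingredients added here are a skeleton cut according to area and an exact cancellation of the second-order effect of the noise.

## V. Surface Tension

Let $\beta_c=\frac12\log(1+\sqrt2)$, fix a coupling $J>\beta_c$, and define $J^*$ by $\tanh J^*=e^{-2J}$. Let $\mu>0$ be the spontaneous magnetization at $J$, and let $G$ be the infinite-volume two-point function at $J^*$. Write $B_k(v)$ for the lattice square of radius $k$ about $v$.

We use the FKG and Griffiths inequalities [10], and the random-cluster representation with its planar duality [14]. We also use the Lebowitz inequality [20], which states that in zero field
$$\operatorname{Cov}(x_px_q,\,x_ux_v)\le\langle x_px_u\rangle\langle x_qx_v\rangle+\langle x_px_v\rangle\langle x_qx_u\rangle.$$
The following three results are quoted from the literature.

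i) There is a norm $\tau$ on $\mathbb R^2$, the *surface tension*, analytic away from $0$ and invariant under quarter turns, such that [5, Theorems A and B]
$$c(1+|y|)^{-1/2}e^{-\tau(y)}\le G(y)\le e^{-\tau(y)},\tag{5.1}$$
$$\tau(y)+\tau(y')-\tau(y+y')\ge c\,(|y|+|y'|-|y+y'|).\tag{5.2}$$

ii) In the random-cluster model corresponding to $J^*$ on a square of radius $k$, with any boundary condition, the center is connected to the boundary with probability at most $Ce^{-ck}$ [9].

iii) At coupling $J$, with plus boundary condition and zero field (see [6]; this is also a standard consequence of ii)),
$$\mu\le\langle x_v\rangle^+_{B_k(v)}\le\mu+Ce^{-ck}.\tag{5.3}$$

Write $\tau(\partial D)$ for the $\tau$-length of $\partial D$. If $D$ is $\rho m$-regular, then every bounded polygonal set $E$ satisfies
$$\tau(\partial E)\ge\tau(\partial D)-\frac{C_0}{m}\operatorname{area}(E\triangle D),\qquad C_0=C_0(J,\rho).\tag{5.4}$$
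This is the usual calibration argument. Let $\zeta$ be the signed distance to $\partial D$, positive outside $D$, and set
$$\xi=\bigl(1-2|\zeta|/(\rho m)\bigr)_+\,\nabla\tau(\nabla\zeta).$$
Then $|\operatorname{div}\xi|\le C_0/m$. Also $\xi\cdot\nu\le\tau(\nu)$ for every $\nu$, with equality for the outward normal on $\partial D$. Hence $\tau(\partial E)\ge\int_E\operatorname{div}\xi$, while $\tau(\partial D)=\int_D\operatorname{div}\xi$.

## VI. Restoration Error: Mathematical Results

The first result is local. A smooth region of constant intensity is restored accurately, whatever the rest of the picture contains.

**Theorem A (Positive Temperature):** Fix $\rho$, $\beta>0$, and $0<T<\beta/\beta_c$. There are positive constants $c_0,C,m_0$ such that the following holds for $m\ge m_0$ and $m^{2/5}\le\sigma\le c_0\sqrt m$. Let $D\subset[1,m]^2$ be $\rho m$-regular. Suppose that in (2.1) either $f\equiv1$ or $f\equiv-1$ on $D$, the other $f_v$ being arbitrary real numbers. Then
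$$\mathbb E\,\#\{v\in D\cap Z_m:\hat f^{\,T}_v\ne f_v\}\le Cm(\sigma\log m)^{2/3}.$$
In particular, $\mathcal R(\hat f^{\,T})\le2Cm(\sigma\log m)^{2/3}$.

Here $\beta$ and $T$ do not vary with $m$ or $\sigma$. In the next theorem, $\beta$ may be chosen with knowledge of both.

**Theorem B (Zero Temperature):** Fix $\rho$, $\mathcal E$, and the weights $q_e$ in (3.2). There are positive constants $c,C,m_0$ such that, for $m\ge m_0$ and $(\log m)^2\le\sigma\le m/(\log m)^2$,
$$\frac{c\,m\sigma}{(\log m)^3}\le\inf_{\beta\ge0}\mathcal R(\hat f^{\,0})\le Cm\sigma\log m.$$

Take $\sigma=c_0\sqrt m$. On the same lattice and with the same data, the error at temperature $T$ is $O(m^{4/3}(\log m)^{2/3})$. The best tuned MAP estimate has error at least $cm^{3/2}/(\log m)^3$.

The exponent $4/3$ cannot be improved by any method. Other noise levels can be brought to this case by merging or splitting pixels.

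**Theorem C (Minimax Rate):** Fix $\rho,\beta,T$ as in Theorem A. There are positive constants $c_1,c,C,m_0$ such that the following hold for $m\ge m_0$ and $m^{1/4}\le\sigma\le c_1m$.

a) Every estimate satisfies $\mathcal R(\hat f)\ge c\,m^{2/3}\sigma^{4/3}$.

b) The estimate $\hat f^{\,T}$, computed on a lattice whose side is of order $m^2/\sigma^2$, has worst-case error at most $Cm^{2/3}\sigma^{4/3}(\log m)^{2/3}$.

The change of lattice in b) is specified in the proof. Splitting pixels uses auxiliary random numbers.

## VII. Concluding Remarks

In [12], temperature is a device for escaping local minima. In the setting above it also serves as a model of smoothness. It supplies the strict convexity (5.2), which no energy of the form (3.2) has.

The results are asymptotic, and the constants in Theorems A and C are not uniform as $T\to0$. We do not know whether the logarithm in Theorem A is necessary. The restriction $\sigma\ge m^{2/5}$ comes from a second-order expansion and is probably not essential. The proof uses monotonicity, so it does not cover blur, Potts priors with three or more levels, or interacting line processes. It also remains to determine how many sweeps, from a good initial picture, are needed to reach the stated accuracy.

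## Appendix: Proofs of Theorems

### Background and Notation

Throughout, $m$ is large and $L=\log m$. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line. Lattice sets are measured by cardinality.

### Proof of Theorem A

By symmetry, assume $f\equiv1$ on $D$.

We may also assume that $\partial D$ is a single curve. Indeed, put $R=\rho m$ and cut the curves at depth $R/8$ in $D$ into boundedly many arcs of length at most $R/10$. The open $R/8$-neighborhoods of these arcs, together with boundedly many discs of radius $R/8$, cover $D$. Each is an $R/8$-regular Jordan domain contained in $D$. We treat each separately and rename $\rho/8$ as $\rho$.

Let $V=D\cap\mathbb Z^2$. The exterior discs ensure that $\mathbb Z^2\setminus V$ is connected. Put
$$J=\beta/T,\qquad a=1/(T\sigma^2),\qquad s=a/T.$$
Then $\pi_T$ is an Ising model with coupling $J$ whose field on $V$ is $h_v=a+\sqrt s\,z_v$. Let $M_v=M_v(h)$ be the mean of $x_v$ in $V$ with field $h$ and *minus* boundary condition. By FKG, the mean of $x_v$ under $\pi_T$ is at least $M_v$. It therefore suffices to bound $\sum_{v\in V}\mathbb P(M_v\le0)$.

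Choose $c_0$ so small that
$$a\ge1/m,\qquad \mu a/2\ge C_0/m.\tag{A.1}$$
Set
$$r=\lfloor L^2\rfloor,\qquad \ell=(L/a^2)^{1/3},\qquad \delta=L/\ell=(aL)^{2/3}.$$
Since $1/m\le a\le m^{-4/5}/T$, we have $\delta\to0$ and
$$ar\le\delta,\qquad a^2r^4m^2\le\delta m,\qquad 1\le\delta m.\tag{A.2}$$

Call $v$ *interior* if $B_r(v)\subset V$. All but $Crm$ sites of $V$ are interior. For these, let $M_v^\pm$ be the mean of $x_v$ in $B_r(v)$ with field $h$ and boundary condition $\pm$. Then $M_v^-\le M_v\le M_v^+$.

Let $P$ and $\langle\cdot\rangle$ refer to the model in $V$ with minus boundary condition and zero field. Define
$$\Phi(t)=\mathbb E\log\Bigl\langle\exp\sum_{v\in V}(t+\sqrt s\,z_v)x_v\Bigr\rangle,$$
$$\Phi_0(t)=t\mu|V|+\tfrac12s(1-\mu^2)|V|-\tau(\partial D).$$
The proof rests on three lemmas.

**Lemma 1:** If $v$ is interior and $h=a+\sqrt{s'}\,z$ with $0\le s'\le s$, then
$$\mathbb EM_v^+\le\mu+Car^4,\qquad \mathbb P(M_v^+<\mu/2)\le Car^4,\qquad \mathbb EM_v^2\le\mu^2+Car^4.$$

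**Lemma 2:** $\Phi(a)\ge\Phi_0(a)-C\delta m$.

**Lemma 3:** $\Phi(a/2)\le\Phi_0(a/2)+C\delta m$.

Grant these for the moment. Since $\Phi$ is convex,
$$\sum_{v\in V}\mathbb EM_v=\Phi'(a)\ge\frac{\Phi(a)-\Phi(a/2)}{a/2}\ge\mu|V|-C\delta m/a.$$
For interior $v$,
$$1\{M_v\le0\}\le\frac2\mu(M_v^+-M_v)+1\{M_v^+<\mu/2\}.$$
Take expectations, sum over $v$, and use Lemma 1 and (A.2). This gives
$$\sum_{v\in V}\mathbb P(M_v\le0)\le C(\delta m/a+ar^4m^2+rm)\le C\delta m/a\le Cm(\sigma L)^{2/3}.$$
It remains to prove the lemmas.

**Proof of Lemma 1:** Write $\|h\|=\sum_{u\in B_r(v)}|h_u|$, so that $\mathbb E\|h\|^2\le Car^4$. The first and second derivatives of $M_v^+$ in $h$ are joint cumulants of spins, and so are bounded. Also $M_v^-(h)=-M_v^+(-h)$. Hence
$$M_v^\pm=\pm\mu_r+\sum_{u\in B_r(v)}\chi_uh_u+O(\|h\|^2),$$
with the same deterministic coefficients $|\chi_u|\le1$ for both signs. By (5.3), $\mu\le\mu_r\le\mu+a$. This gives the first assertion. The second follows from $M_v^+\ge\mu-\|h\|$ and Markov's inequality.

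For the third, expand $(M_v^+-M_v)(M_v-M_v^-)\ge0$. All three means lie in $[-1,1]$, so
$$M_v^2\le(M_v^++M_v^-)M_v-M_v^+M_v^-\le\mu_r^2+2\sum_u\chi_uh_uM_v+C\|h\|^2.$$
Gaussian integration by parts gives
$$|\mathbb E\,h_uM_v|=\bigl|a\,\mathbb EM_v+s'\,\mathbb E\,\partial M_v/\partial h_u\bigr|\le a+s.$$
Summing over $u\in B_r(v)$ finishes the proof. Q.E.D.

**Proof of Lemma 2:** Another integration by parts gives
$$\frac{d}{ds'}\,\mathbb E\log\Bigl\langle\exp\sum_v(a+\sqrt{s'}\,z_v)x_v\Bigr\rangle=\frac12\sum_v(1-\mathbb EM_v^2).$$
Integrate from $0$ to $s$. By Lemma 1 and (A.2), it is enough to show that
$$\log\bigl\langle e^{a\sum x_v}\bigr\rangle\ge a\mu|V|-\tau(\partial D)-C\delta m.\tag{A.3}$$

Let $w=K\sqrt{\ell L}=K\delta/a$, where $K$ is a large constant. Then $w\le\ell=o(m)$. On the curve at depth $3w$ in $D$, choose at most $Cm/\ell$ points with spacing between $\ell$ and $2\ell$. Round them to dual sites $y_1,y_2,\dots$, indexed cyclically. Parallel curves have the same normals, and their length elements differ by a factor $1+O(w/m)$. Therefore
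$$\sum_i\tau(y_{i+1}-y_i)\le\tau(\partial D)+Cw+Cm/\ell\le\tau(\partial D)+C\delta m.$$

Let $\Theta_i$ be the set of dual sites within distance $w$ of the segment $[y_i,y_{i+1}]$. This segment departs from the curve by at most $1+C\ell^2/m$, with $C$ independent of $K$, and $\ell^2/m\le\ell^2a=w/K$. For large $K$, therefore, $\Theta_i$ lies between depths $w$ and $5w$.

Let $G_i$ be the correlation of $y_i$ and $y_{i+1}$ in $\Theta_i$, at coupling $J^*$ with free boundary. Turn on the bonds leaving $\Theta_i$ continuously. The Lebowitz and Griffiths inequalities, followed by (5.1) and (5.2), give
$$G(y_{i+1}-y_i)-G_i\le C\sum_{u\in\partial\Theta_i}e^{-\tau(u-y_i)-\tau(y_{i+1}-u)}\le Cm^2e^{-\tau(y_{i+1}-y_i)-cw^2/\ell}.$$
Since $w^2/\ell=K^2L$, a large $K$ yields $G_i\ge c\ell^{-1/2}e^{-\tau(y_{i+1}-y_i)}$.

Now use the random-cluster representation of $P$. The dual configuration in $\Theta_i$ dominates the free measure there. By FKG, the event that $y_i$ is dual-connected to $y_{i+1}$ within $\Theta_i$ for every $i$ has probability at least
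$$\prod_iG_i\ge e^{-\tau(\partial D)-C\delta m}.$$
On this event a dual circuit separates the sites of depth at least $5w$ from $\mathbb Z^2\setminus V$.

Condition on the edges in the sets $\Theta_i$. By ii) of Section V, a dual path crosses from depth $5w$ to depth $6w$ with probability at most $Cm^2e^{-cw}\le1/2$. Otherwise an open circuit runs around this annulus. Its cluster does not reach the boundary, so it receives spin $+1$ with probability $1/2$.

Let $\mathcal C$ be the event that a circuit of plus spins surrounds all sites of depth at least $7w$. We have shown that $P(\mathcal C)\ge e^{-\tau(\partial D)-C\delta m}$. Conditioning on the outermost such circuit gives $\langle x_v\mid\mathcal C\rangle\ge\mu$ at those sites. By Jensen's inequality,
$$\log\bigl\langle e^{a\sum x_v}\bigr\rangle\ge\log P(\mathcal C)+a\mu|V|-Cawm.$$
Since $aw=K\delta$, this is (A.3). Q.E.D.

**Proof of Lemma 3:** Put $b=a/2$. We sum over coarse descriptions of the large contours.

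*Step 1: Contours.* Triangulate $\mathbb Z^2$ by adding the northeast diagonals, with zero coupling. In this proof, clusters refer to the triangulation. Draw its dual honeycomb lattice with vertices at the centroids of the triangles; its edges have length less than one. The dual edges separating unequal spins form disjoint simple cycles, called *contours*. A contour is *large* if its diameter exceeds $r$.

Let $\Gamma$ be the family of large contours of $x$. Set $\epsilon_v=1$ if an odd number of them surround $v$, and $\epsilon_v=-1$ otherwise. In particular $\epsilon=-1$ off $V$. Let $\Delta$ be the set of corners of the triangles visited by $\Gamma$.

A small contour surrounding a site of $\Delta$ would surround a large contour, which is impossible. Hence $x=\epsilon$ on $\Delta$. Conversely, any configuration equal to $\epsilon$ on $\Delta$ has the members of $\Gamma$ among its contours.

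*Step 2: Skeletons.* Let $\alpha=L/a$. Traverse each large contour, with starting point and direction chosen by a fixed rule, and cut it into consecutive arcs. An arc ends at the first vertex where its convex hull has area at least $\alpha$, or when the contour closes. Call an arc *full* if its hull has area at least $\alpha$. Each contour has at most one arc that is not full.

On each arc, mark the two endpoints and three vertices spanning a triangle of maximal area. (For a single edge, the three vertices are taken to include both endpoints.) The *skeleton* $S$ is the ordered list of marks, grouped by arc and contour. There are at most $m^{12n}$ skeletons with $n$ arcs. We allow the empty skeleton, with $n=0$.

Join the five marks of arc $i$ in order by a broken line, and let $d_i$ be its Euclidean length. Put $d=\sum d_i$. Let $\tau_S$ be the total $\tau$-length of the broken lines. Let $\tau_0\le\tau_S$ be the total $\tau$-length of the chords joining the endpoints of the arcs.

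Let $E$ be the set of points around which the chord polygons have odd total winding number. Put $W=V\setminus E$, and let $e_v=-1$ on $W$ and $e_v=1$ on $V\setminus W$. All these objects depend only on $S$.

The hull of an arc lies in the triangle whose side midpoints are the vertices of the maximal triangle. So the hull has diameter at most $2d_i$, and the maximal triangle has at least a quarter of its area. By the stopping rule, the hull has area at most $\alpha+Cd_i$. Let $N$ be the set of lattice sites within distance $2r+2$ of some hull. Since $r^2=o(\alpha)$,
$$|N|\le2n\alpha+Crd,\qquad\text{so that}\qquad a|N|\le2nL+C\delta d.\tag{A.4}$$

An arc and its chord form a closed curve inside the hull. Hence the contours and the chord polygons have the same winding parity off the hulls, and $e=\epsilon$ on $V\setminus N$. Counting unit squares about lattice sites gives $\operatorname{area}(E\triangle D)\le|W|+|N|+Cm$. Since $\partial E$ lies in the chords, (5.4), (A.1), and (A.4) give
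$$\tau_0\ge\tau(\partial D)-\mu b|W|-2nL-C\delta d-C.\tag{A.5}$$

Next we claim that for every constant $K$ there is a constant $C_K$ with
$$\tau_S-\tau_0\ge KnL-C_K\delta d.\tag{A.6}$$
Consider a full arc, with triangle vertices $y_1,y_2,y_3$ in order. The triangle has area at least $\alpha/4$ and perimeter at most $2d_i$. Heron's formula gives
$$|y_1-y_2|+|y_2-y_3|-|y_1-y_3|\ge\frac{\alpha^2}{8d_i^3}=\frac L8\Bigl(\frac{\ell}{d_i}\Bigr)^3.$$
By (5.2), this arc contributes at least
$$cL(\ell/d_i)^3\ge2KL-C_KLd_i/\ell$$
to $\tau_S-\tau_0$. A contour with no full arc consists of a single arc with a chord of length zero. It contributes at least $cr\ge2KL$. These two kinds make up at least half of all arcs, and the other arcs contribute nonnegative amounts. This proves (A.6).

*Step 3: The weight of a skeleton.* We need the estimate
$$\sum_{\Gamma\text{ with skeleton }S}P(\text{all members of }\Gamma\text{ are contours})\le C^ne^{-\tau_S}.\tag{A.7}$$
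This is the standard skeleton bound [17], [24]; we include the short argument.

Let $H$ consist of the honeycomb edges that cross a bond meeting $V$. Give an edge weight $1$ if it crosses a diagonal, and weight $e^{-2J}$ otherwise. Let $\omega(\cdot)$ denote the product of the weights. For $H'\subset H$, let $Z(H')$ be the total weight of the even subgraphs of $H'$.

Because $\mathbb Z^2\setminus V$ is connected, configurations correspond bijectively to even subgraphs of $H$. The probability in (A.7) is therefore $\omega(\Gamma)Z(H-\Gamma)/Z(H)$, where subtraction deletes vertices. For any $H'\subset H$, summing over simple paths $\gamma$ from $p$ to $q$ in $H'$ gives
$$\sum_\gamma\omega(\gamma)\frac{Z(H'-\gamma)}{Z(H')}\le Ce^{-\tau(q-p)}.\tag{A.8}$$
Indeed, the left side is part of the high-temperature expansion of the two-point function on $H'$. Griffiths' inequality bounds this by the two-point function on the whole honeycomb. Contracting the edges of weight one gives the square lattice at coupling $J^*$, and (5.1) applies.

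Cut the contours just before each distinct mark, and discard the weights of the cut edges. This leaves at most $5n$ vertex-disjoint paths, each running from a mark to one of the three neighbors of the next mark. Write $Z(H-\Gamma)/Z(H)$ as a telescoping product by deleting the paths in turn. Summing with (A.8), last path first, proves (A.7).

*Step 4: Regions without large contours.* Let $\Lambda$ be a finite set with plus boundary condition. Let $\mathcal N$ be the event that it contains no minus cluster of diameter greater than $r$. We claim that, for $|t|\le Ca$,
$$\log\bigl\langle e^{t\sum_\Lambda x_v}1_{\mathcal N}\bigr\rangle_\Lambda^+\le t\mu|\Lambda|+Ca^2r^2|\Lambda|+Ca\,\#\{v\in\Lambda:B_r(v)\not\subset\Lambda\}.\tag{A.9}$$

For $t\ge0$, drop the indicator and differentiate in $t$. If $B_r(v)\subset\Lambda$, monotonicity and (5.3) bound the mean of $x_v$ by $\mu+Car^2$. At the other sites, bound it by $1$. Integration gives (A.9).

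For $t<0$, keep the indicator. The derivative is now the sum of the means conditioned on $\mathcal N$. Fix $v$. Reveal the spins outside $B_{r+2}(v)$, the minus clusters meeting that exterior, and the neighbors of those clusters. On $\mathcal N$, the unrevealed set contains $v$, lies in $B_{r+2}(v)$, and has plus boundary condition. The remaining conditioning is on an increasing event. By FKG, the conditional mean of $x_v$ is at least its mean in $B_{r+2}(v)$ with plus boundary condition and field $t$. That mean is at least $\mu-Car^2$. The left side of (A.9) is nonpositive at $t=0$, so integration again proves the claim.

Now fix $\Gamma$ and condition on $x=\epsilon$ on $\Delta$. The sets $\Lambda^\pm=\{v\in V\setminus\Delta:\epsilon_v=\pm1\}$ carry independent Ising models with boundary conditions $\pm$. If there is no further large contour, then $\mathcal N$ holds in $\Lambda^+$ and its spin reversal holds in $\Lambda^-$.

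Apply (A.9) and its spin reversal with the field $b-s\mu\epsilon_v$. At most $|N|+Crm$ sites lie in $\Delta$ or are counted in the last term of (A.9). Interchanging $e$ and $\epsilon$ costs at most $Ca|N|$. Also,
$$\sum_{v\in V}(b-s\mu e_v)\mu e_v=(b\mu-s\mu^2)|V|-2b\mu|W|.$$
Let $1_S$ be the indicator that $x$ has skeleton $S$. Using (A.2), (A.4), and (A.7), we obtain
$$\begin{aligned}\log\bigl\langle1_S\,e^{\sum(b-s\mu e_v)x_v}\bigr\rangle\le{}&(b\mu-s\mu^2)|V|-2b\mu|W|-\tau_S\\&+C(nL+\delta d+\delta m).\end{aligned}\tag{A.10}$$

*Step 5: The noise.* For a configuration with skeleton $S$, write
$$\sum_Vz_vx_v=\mu\sum_Vz_v-2\mu\sum_Wz_v+\sum_Vz_v(x_v-\mu e_v).\tag{A.11}$$
The first term does not depend on $x$ and has mean zero. To control the second, define
$$Y=\max_S\Bigl\{-2\mu\sqrt s\sum_Wz_v-\mu b|W|-K_1nL\Bigr\}.$$
Take $\theta=b/(2s)=T/4$, so that $2\theta^2\mu^2s\le\theta\mu b$. For a large constant $K_1$,
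$$\mathbb Ee^{\theta Y}\le\sum_Se^{-\theta K_1nL}\le2.$$
Hence $\mathbb EY\le C$.

We treat the third term of (A.11) by Jensen's inequality in $z$. Since $(x_v-\mu e_v)^2=1+\mu^2-2\mu e_vx_v$, the result is
$$\Phi(b)\le C+\tfrac12s(1+\mu^2)|V|+\log\sum_Se^{\mu b|W|+K_1nL}\bigl\langle1_S\,e^{\sum(b-s\mu e_v)x_v}\bigr\rangle.$$
Inserting (A.10) gives, for some constant $K_2$,
$$\begin{aligned}\Phi(b)\le{}&b\mu|V|+\tfrac12s(1-\mu^2)|V|+C\delta m\\&+\log\sum_S\exp\{-\tau_S-\mu b|W|+K_2nL+K_2\delta d\}.\end{aligned}\tag{A.12}$$

*Step 6: Summation.* Take $K=2(K_2+15)$ in (A.6). For any constant $K_3$ and large $m$, we have $K_3\delta\le1/2$, and so
$$\tau_S\ge K_3\delta\,\tau_S+(1-K_3\delta)\tau_0+\tfrac12(\tau_S-\tau_0).$$
Bound the second term by (A.5) and the third by (A.6). Since $\tau_S\ge cd$, a large $K_3$ makes the first term absorb every multiple of $\delta d$ that occurs. Using $\tau(\partial D)\le Cm$, we find
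$$\tau_S+\mu b|W|-K_2nL-K_2\delta d\ge\tau(\partial D)-C\delta m+13nL.$$
There are at most $m^{12n}$ skeletons with $n$ arcs, so the sum in (A.12) is at most $2e^{-\tau(\partial D)+C\delta m}$. This proves Lemma 3 and completes the proof of Theorem A. Q.E.D.

### Proof of Theorem B

The notation of the preceding proof is now released. Identify an image with its set $E$ of plus sites. Let $\operatorname{Per}(E)$ be the total weight $q_e$ of the bonds in $Z_m$ with exactly one endpoint in $E$, and put $\lambda=\beta\sigma^2$. For data $\varphi+\sigma z$, the MAP estimate maximizes
$$\Psi_\varphi(E)=\sum_{v\in E}(\varphi_v+\sigma z_v)-\lambda\operatorname{Per}(E).$$
Denote the maximum by $\Psi^*(\varphi)$. We use the same noise $z$ for every $\varphi$. No constant below depends on $\lambda$.

*A bound on the noise.* With probability at least $1-1/m$,
$$\Bigl|\sum_{v\in B}z_v\Bigr|\le C_1L\operatorname{Per}_{\mathbb Z^2}(B)\qquad\text{for all }B\subset Z_m,\tag{A.13}$$
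where the perimeter is taken in the whole lattice; compare [15]. To see this, let $\mathfrak a$ be the planar potential kernel, normalized so that its discrete Laplacian is the unit mass at $0$. It satisfies $|\nabla\mathfrak a(y)|\le C/(1+|y|)$ [19]. The function $\sum_uz_u\mathfrak a(\cdot-u)$ has Laplacian $z$, and its increments are Gaussian with variance at most $CL$. With the stated probability, all increments on bonds meeting $Z_m$ are at most $CL$ in absolute value. The discrete divergence theorem gives (A.13).

*Upper bound.* Take $\lambda=C_1\sigma L$, and let $E$ be the MAP estimate. On the event (A.13), the inequality $\Psi_f(E)\ge\Psi_f(A\cap Z_m)$ gives
$$|E\triangle(A\cap Z_m)|\le2\lambda\operatorname{Per}(A\cap Z_m)+C\lambda m\le Cm\sigma L.$$
The complementary event contributes at most $m$ to the expectation.

*Lower bound.* We compare two parallel edges by a Gaussian shift and an exchange of configurations. Related comparisons are used for the random-field Ising model in [1].

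Choose orthonormal coordinates $(y_1,y_2)$ in which every $e\in\mathcal E$ has $e_2\ne0$. Reverse vectors as necessary so that $e_2>0$. Fix $\gamma>0$ with $\gamma|e_1|\le e_2$ for all $e\in\mathcal E$, and let $R_0=\max|e|$. For a large constant $K$, put
$$w=\sigma/(KL),\qquad \ell=KL\sigma.$$
Then $w\ell=\sigma^2$, $w\to\infty$, $w=o(\ell)$, and $\ell=o(m)$.

Let $A_0$ be the $\rho m$-neighborhood of a central segment of length $m/4$ parallel to the $y_1$ axis. Let $A_1$ be its translate by $w$ in the $y_2$ direction. Both are scenes; call their images $f_0$ and $f_1$. Along the upper side of $A_0$ there are at least $cm/\ell$ disjoint boxes which, after a shift of origin, have the form
$$\mathcal B=\{|y_1|\le2\ell,\ |y_2|\le10w\}.$$
Within $\mathcal B$ we have $A_0=\{y_2<0\}$ and $A_1=\{y_2<w\}$.

We show that the expected numbers of errors in $\mathcal B$ for the two scenes sum to at least $\eta w^2$, for a constant $\eta>0$. Summing over the boxes then gives
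$$\mathcal R(\hat f^{\,0})\ge c(m/\ell)w^2\ge cm\sigma/L^3.$$

Suppose the claim fails. Let $I$ be the set of sites with $|y_1|\le\ell$ and $0\le y_2<w$, so that $\sigma^2\le|I|\le3\sigma^2$. Set
$$f_0'=f_0+2\cdot1_I,\qquad f_1'=f_1-2\cdot1_I.$$
When the mean is $f_i$, the MAP estimate differs from $f_i$ at more than $\sqrt\eta\,w^2$ sites of $\mathcal B$ with probability at most $\sqrt\eta$. The likelihood ratio of $f_i'$ to $f_i$ has second moment $e^{4|I|/\sigma^2}\le e^{12}$. By the Cauchy–Schwarz inequality, the same event has probability at most $e^6\eta^{1/4}$ when the mean is $f_i'$.

For small $\eta$ we may therefore fix a realization of $z$ for which (A.13) holds and none of these four events occurs. Evaluate $\Psi_{f_i}$ at the maximizer for $f_i'$. This gives $\Psi^*(f_0')\le\Psi^*(f_0)+2w^2$ and $\Psi^*(f_1')\le\Psi^*(f_1)-2|I|+2w^2$. Thus
$$\Psi^*(f_0')+\Psi^*(f_1')\le\Psi^*(f_0)+\Psi^*(f_1)-\sigma^2.\tag{A.14}$$
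We shall prove that, with $C$ independent of $K$,
$$\Psi^*(f_0')+\Psi^*(f_1')\ge\Psi^*(f_0)+\Psi^*(f_1)-C(w^2+\sigma Lw).\tag{A.15}$$
Since $w^2+\sigma Lw\le2\sigma^2/K$, this contradicts (A.14) for large $K$.

Let $E_i$ be the maximizer for $f_i$. For $0\le t\le w$, let
$$U_t=\{|y_1|\le\ell+t,\ |y_2|\le4w+t\}.$$
Given any two sets, exchange their parts inside $U_t$, and exchange $f_0$ and $f_1$ there as well. The sum of the two data terms is unchanged. The sum of the perimeters increases by at most $C$ times the number of sites of $U_t$, within $R_0$ of $\partial U_t$, at which the two sets differ. The exchanged means equal $f_0',f_1'$ when $t=0$, and differ from them at no more than $Cw^2$ sites in general.

*Case 1: $\lambda\le2C_1\sigma L$.* In $\mathcal B$, the sets $E_0$ and $E_1$ differ only in the strip $0\le y_2<w$ and at no more than $2w^2$ other sites. Averaging over $t$, we find a $U_t$ with at most $Cw$ disagreements within $R_0$ of its boundary. The exchange costs at most $C(\lambda w+w^2)$, which proves (A.15).

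*Case 2: $\lambda>2C_1\sigma L$.* We modify the sets so that the exchange costs nothing. Write $E$ for either $E_i$.

First we show that, for $|y_1|\le3\ell/2$,
$$\begin{gathered}E\text{ contains every site with }-6w\le y_2\le-w,\\ E\text{ contains no site with }2w\le y_2\le6w.\end{gathered}\tag{A.16}$$
Suppose a site $v$ of the first kind is missing. For $t\le w/2$, let $B_t$ be the set of sites outside $E$ within distance $t$ of $v$. All of them are errors. For $t\le w/2-R_0$, optimality and (A.13) give
$$0\ge\Psi_{f_i}(E\cup B_t)-\Psi_{f_i}(E)\ge-\tfrac\lambda2\operatorname{Per}(B_t)+\lambda\bigl(\operatorname{Per}(B_t)-C|B_{t+R_0}\setminus B_t|\bigr).$$
By the isoperimetric inequality, $|B_{t+R_0}|-|B_t|\ge c|B_t|^{1/2}$. Starting from $|B_0|=1$, this forces $|B_{w/2}|\ge cw^2$, which is impossible for small $\eta$. The second assertion in (A.16) is proved in the same way, by removing sites.

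Now let $Q$ be the set of sites in the two triangles
$$-2w\le y_2\le3w-\gamma|y_1\mp\ell|.$$
Put $\tilde E=E\cup Q$ and $B=Q\setminus E$. Call a bond $(v,v+e)$ an *ascent* of $E$ if $v\notin E$ and $v+e\in E$. Along each lattice line, ascents alternate with the other cut bonds. So a modification away from the frame changes the perimeter by twice the change in the total weight of the ascents.

Suppose $v+e\in Q$. By the choice of $\gamma$, either $v\in Q$ or $v$ lies just below the base of a triangle. In the latter case $v\in E$, by (A.16). Hence adding $Q$ creates no ascent. It destroys the ascents that start in $B$; let $p$ be their total weight. Then
$$\operatorname{Per}(\tilde E)\le\operatorname{Per}(E)-2p.$$

Moreover, $\operatorname{Per}(B)$ is twice the weight of the bonds with $v\in B$ and $v+e\notin B$. Each such bond is an ascent of $E$ or leaves $Q$. So $\operatorname{Per}(B)\le2p+Cw$, and (A.13) gives
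$$\Psi_{f_i}(\tilde E)-\Psi_{f_i}(E)\ge-|B|-C_1\sigma L(2p+Cw)+2\lambda p\ge-C(w^2+\sigma Lw).$$

Finally, $\tilde E_0$ and $\tilde E_1$ agree within $R_0$ of $\partial U_0$. The sites there with $-w\le y_2\le2w$ belong to $Q$, and the others are covered by (A.16). Exchanging $\tilde E_0$ and $\tilde E_1$ inside $U_0$ therefore costs nothing, and (A.15) follows. Q.E.D.

### Proof of Theorem C

a) This is the classical argument of [18]. Let $\ell=K(m\sigma^2)^{1/3}$. Along a straight side of the scene $A_0$ above, place $k\ge cm/\ell$ disjoint smooth bumps of length $\ell$ and height $c\ell^2/m$. With $c$ small, every choice of a subset of the bumps gives a scene.

Since $\sigma\ge m^{1/4}$, a large constant $K$ makes the height at least $10$. A small $c_1$ then makes $\ell/m$ small. Each bump contains between $c\sigma^2$ and $C\sigma^2$ pixels, so adding one bump changes the law of the data by a bounded Kullback–Leibler divergence. By Assouad's lemma [27], every estimate has worst-case error at least a constant times the total number of pixels in the bumps. That number is at least $ck\sigma^2\ge cm^{2/3}\sigma^{4/3}$.

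b) Let $c_0$ be the constant of Theorem A for $\rho/2$, and put $\sigma_*=c_0\sqrt m$.

If $\sigma\ge\sigma_*$, let $k=\lceil2\sigma^2/\sigma_*^2\rceil$ and average the data over $k\times k$ blocks. The new lattice has side $m'=\lfloor m/k\rfloor$ and noise level $\sigma'=\sigma/k$. Each pixel receives the restored value of its block, and leftover pixels receive $-1$.

If $\sigma<\sigma_*$, let $k=\lfloor\sigma_*^2/\sigma^2\rfloor$ and split each pixel $v$ into $k^2$ subpixels. Give them the data $g_v+k\sigma(\zeta_j-\bar\zeta)$, where the $\zeta_j$ are fresh standard Gaussian variables and $\bar\zeta$ is their average. These data are independent Gaussian variables with mean $f_v$ and standard deviation $\sigma'=k\sigma$. The new side is $m'=km$. Each pixel receives the majority of its restored subpixels.

In both cases,
$$c_0^2m'/3\le\sigma'^2\le c_0^2m',\qquad cm^2/\sigma^2\le m'\le Cm^2/\sigma^2.$$
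If $c_1$ is small, then $m'$ is large and $(m',\sigma')$ lies in the range of Theorem A.

Remove from $A$ and from $O\setminus\bar A$ a boundary layer, of width $3k$ in the first case and width $2$ in the second. After rescaling, the remaining sets are $(\rho/2)m'$-regular, and the new data have mean $1$ on one and $-1$ on the other. Apply Theorem A to each. Measured in original pixels, the expected error there is at most
$$C(m/m')^2\,m'^{4/3}(\log m')^{2/3}\le Cm^{2/3}\sigma^{4/3}(\log m)^{2/3}.$$
The boundary layers account for at most $Cmk\le C\sigma^2$ pixels in the first case, and at most $Cm$ in the second. Both are $O(m^{2/3}\sigma^{4/3})$ in the stated range of $\sigma$. Q.E.D.
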